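# SIRE: Nonepisodic Model-Based RL for Unstable Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study model-based reinforcement learning (MBRL) from a single trajectory of an unknown nonlinear system that may be unstable. Existing regret bounds for Gaussian process dynamics in this setting, including that of SOMBRL, give the agent a class of policies that all stabilize the system. We show that it is enough for a stabilizing controller to *exist*. Our algorithm, **S**tabilization by **I**magined **RE**sets (SIRE), runs a standard discounted planner in one learned mean model. Each imagined step may end in a rewarded reset, with probability proportional to the relative epistemic uncertainty. The real system is never reset. For stabilizable Lipschitz dynamics with an unbounded kernel, Gaussian noise and costs of quadratic growth, we prove that the closed loop is stable. Its regret against the best of all controllers is $\tilde O(\Gamma_N\sqrt N+\Gamma_N^3)$, where $\Gamma_N$ is the maximum information gain. SIRE needs no initial controller, Lyapunov function, excitation or matching condition.

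## 1 Introduction

An agent that learns on hardware often cannot be reset. If the system is unstable, its mistakes compound, so it must learn to keep the state bounded while it learns to act optimally.

Sukhija et al. (2025) show that optimistic exploration does not require a search over models. Their algorithm, SOMBRL, plans in a single model and adds the model's uncertainty to the reward. They single out the nonepisodic setting as the hardest one and the closest to real-world learning. Their theorem for it assumes that every policy available to the agent satisfies a drift condition on the true system. For an unknown unstable system, finding such policies is a large part of the problem.

**Related Works.** The drift assumption comes from NeoRL (Sukhija et al., 2024). Kakade et al. (2020) analyze kernelized dynamics with resets and leave the single-trajectory case open. For linear systems, $\tilde O(\sqrt N)$ regret is possible without an initial stabilizing controller (Lale et al., 2022). The nonlinear regret bounds that we know of require prior stability information or persistent excitation. Table 1 summarizes these results, and Appendix A discusses them further.

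**Contributions**

1. We propose SIRE, which keeps the single-model structure of SOMBRL. It turns uncertainty into a probability of reset inside the model. The learned model is then stabilizable whenever the true system is, even before any data are collected.
2. We show that the planner's value function is a robust Lyapunov function, although no stability constraint is imposed on it.
3. We prove closed-loop stability and a regret of $\tilde O(\Gamma_N\sqrt N+\Gamma_N^3)$ with stabilizability as the only stability assumption. An anytime version requires no tuning. We also show that the additive bonus of SOMBRL alone can let the state diverge.

*Table 1: Regret bounds for learning from one trajectory.*

| | Dynamics | Key assumption | Regret |
|---|---|---|---|
| Lale et al. (2022) | linear | stabilizability | $\tilde O(\sqrt N)$ |
| Boffi et al. (2021) | nonlinear, matched uncertainty | known stable nominal system | $\tilde O(\sqrt N)$ |
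| Muehlebach et al. (2025) | nonlinear, parametric | persistent excitation | $\tilde O(\sqrt N)$ |
| NeoRL | bounded kernel | all policies stabilize | $O(\Gamma_N\sqrt N)$ |
| SOMBRL | bounded kernel | all policies stabilize | $O(\Gamma_N^{3/2}\sqrt N)$ |
| **SIRE** | unbounded kernel | stabilizability | $\tilde O(\Gamma_N\sqrt N+\Gamma_N^3)$ |

## 2 Problem Setting

The system is
$$x_{t+1}=f^*(z_t)+w_t,\qquad z_t=(x_t,u_t)\in\mathbb R^{d_x}\times\mathcal U,$$
where $\mathcal U\subseteq\mathbb R^{d_u}$ and $f^*$ is unknown. The cost $c$ is known. We write $\langle v\rangle=1+\|v\|$.

**Task.** The benchmark is the optimal average cost
$$\rho^*=\inf_{x_0,\pi}\ \limsup_{n\to\infty}\frac1n\,\mathbb E_\pi\sum_{t<n}c(z_t).$$
Here $\pi$ ranges over all history-dependent controllers, including those designed with knowledge of $f^*$. The agent follows one uninterrupted trajectory. Its regret is
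$$R_n=\sum_{t<n}\big(c(z_t)-\rho^*\big).$$

## 3 Exploration Strategies for Unstable Systems

**Greedy planning.** The agent can plan in its mean model $\mu$. This model need not be stabilizable when $f^*$ is. For example, it may predict that an untried input has no effect.

**Optimistic exploration.** The agent can optimize jointly over policies and plausible models. This is expensive. Existing analyses also need uniform stability bounds for the selected pairs, and obtain them by restricting the policies or models in advance.

**Intrinsic rewards.** SOMBRL minimizes $c-\lambda_t\sigma_t$ in the mean model, where $\sigma_t$ is the posterior standard deviation. The state of an unstable system can outgrow this bonus.

**Proposition 3.1.** *Let $D(x,u)=\operatorname{sign}(u)(|u|-|x|)_+$, and consider*
$$x_{t+1}=2x_t+D(x_t,u_t)+w_t,\qquad w_t\sim\mathcal N(0,\sigma_w^2),\qquad c=1+x^2+u^2,$$
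*with the kernel whose features are $(x,D)$. The controller $u=-3x$ stabilizes this system. Run SOMBRL with unrestricted policies and any finite planning horizon, from $x_0>0$, with weights $0\le\lambda_t\le2^{t-1}x_0$. With probability at least $1-2\sigma_w/x_0$, we have $x_t\ge2^{t-1}x_0$ for all $t$.*

## 4 SIRE: Stabilization by Imagined Resets

SIRE takes a kernel $k$, a norm bound $B$, the noise level $\sigma_w$, a number of steps $N$ and a confidence level $\delta\le1/N$. Let
$$\Gamma_N=\sup_{\|z_1\|,\dots,\|z_N\|\le\delta^{-3}}\tfrac12\ln\det\big(I+[k(z_i,z_j)]_{i,j}\big),$$
and set
$$\ell=\ln(1/\delta),\qquad\gamma=1-\delta,\qquad\Gamma=\Gamma_N+\ell,\qquad\lambda=\ell\sqrt\Gamma .$$

**Model.** After $t$ transitions, the mean and the uncertainty are
$$\mu_{t,j}=\mathop{\rm arg\,min}_{\|f\|_k\le B}\ \sum_{i<t}\big(x_{i+1,j}-f(z_i)\big)^2+\|f\|_k^2,\qquad
\sigma_t^2(z)=k(z,z)-k_t(z)^\top(K_t+I)^{-1}k_t(z).$$
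Here $K_t$ is the kernel matrix of the data and $k_t(z)=[k(z_i,z)]_{i<t}$. Thus $\mu_t$ is the Gaussian process mean projected onto the norm ball, as in the sub-Gaussian variant of SOMBRL. We write $(\mu,\sigma)$ for the pair currently in use, which is initially $(\mu_0,\sigma_0)$.

**Planning.** Let $\nu$ be the uniform distribution on the unit ball of $\mathbb R^{d_x}$, and define
$$p(z)=\min\Big\{1,\ \frac{\lambda\,\sigma(z)}{\langle z\rangle}\Big\}.$$
The planner solves the discounted problem
$$V(x)=\inf_\pi\mathbb E\sum_{t\ge0}\gamma^t\big(c(z'_t)-\ell\,p(z'_t)\big),\qquad
x'_{t+1}\sim(1-p(z_t'))\,\mathcal N\big(\mu(z'_t),\sigma_w^2I\big)+p(z_t')\,\nu, \tag{1}$$
with $x'_0=x$. It returns a stationary policy $\pi$ whose input is within $\delta$ of the infimum in the Bellman equation. The agent applies $u_t=\pi(x_t)$.

**Updates.** After observing $x_{t+1}$, the agent replaces $(\mu,\sigma)$ by $(\mu_{t+1},\sigma_{t+1})$ and plans again if
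$$\sigma(z_t)>\max\big\{2\sigma_{t+1}(z_t),\ \langle z_t\rangle/\lambda^2-1\big\}. \tag{2}$$

Near the origin, $\ell p$ acts like the intrinsic reward of SOMBRL. Far from the origin, an imagined reset saves the whole cost of coming back, so the incentive to try an uncertain input grows with the state. Dividing by $\langle z\rangle$ removes this incentive once the relative error is small. The second threshold in (2) prevents rapid switching between controllers at large states.

## 5 Theoretical Results

### 5.1 Assumptions

In this section, $z=(x,u)$ and $z'=(x',u)$ share the same input. All problem data are Borel.

**Assumption 5.1** (Gaussian noise and quadratic growth). The noise is i.i.d. $\mathcal N(0,\sigma_w^2I)$ with $\sigma_w>0$. For some $L\ge1$,
$$\langle z\rangle^2/L\le c(z)\le L\langle z\rangle^2,\qquad|c(z)-c(z')|\le L\langle x-x'\rangle\big(\langle z\rangle+\langle z'\rangle\big).$$

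Up to an additive constant, this covers a positive definite quadratic cost minus any bounded reward. The reward may be sparse or discontinuous.

**Assumption 5.2** (RKHS dynamics). We have $\|f^*_j\|_k\le B$ for all $j$, where $k=\phi^\top\phi+k_0$. The kernel $k_0$ has a separable RKHS and satisfies $k_0(z,z)\le1$. The features $\phi(z)\in\mathbb R^d$ satisfy
$$\|\phi(z)\|\le L\langle z\rangle,\qquad\|\phi(z)-\phi(z')\|\le L\langle x-x'\rangle .$$

The unbounded part can contain unknown unstable linear dynamics and any finite set of Lipschitz nonlinearities. The bounded part is nonparametric. Subadditivity of $\ln\det(I+\cdot)$ gives
$$\Gamma_N\le\Gamma^0_N+O(d\ell),$$
where $\Gamma_N^0\le N$ is the information gain of $k_0$ over the whole space. If $k_0$ is an RBF kernel applied to a bounded function of $z$, then $\Gamma^0_N$ is polylogarithmic.

**Assumption 5.3** (Stabilizability). There is $G<\infty$ such that, for every $x_0$ and $n$, some controller achieves
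$$\mathbb E\sum_{t<n}c(z_t)\le G\big(\|x_0\|^2+n\big).$$

For linear systems with $\mathcal U=\mathbb R^{d_u}$, this is ordinary stabilizability. The agent knows neither the controller nor $G$.

Throughout, $C$, $\delta_0>0$ and $\vartheta\in(0,1)$ depend only on $(d_x,d,L,B,G,\sigma_w)$. We call a model *calibrated* if $\|\mu-f^*\|\le\beta\sigma$ everywhere, where $\beta=C\sqrt\Gamma$ is the confidence width of Appendix B.4.

**Lemma 5.4.** *Let Assumptions 5.1–5.3 hold, let $\delta\le\delta_0$, and let the model be calibrated. Then $(1-\gamma)\int V\,d\nu\le\rho^*+C\delta$. Moreover, adding a constant to $V$ gives a function $W\asymp\langle x\rangle^2+\ell^2$ such that, for $z=(x,\pi(x))$ and every $y$,*
$$W(y)\le\vartheta W(x)+C\lambda^2\big(\langle y-\mu(z)\rangle^2+\sigma(z)^2\big).$$

*Proof Sketch.* Inputs that shrink the true state either shrink the imagined state or cause a reset. This bounds the relative value function. Next, a rollout from $y$ can copy the inputs planned for a nearby state until the cost has decayed. Nearby states therefore have nearly equal values, and the Bellman equation becomes a robust drift inequality.

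Our main theorem follows.

**Theorem 5.5** (Stability and regret). *Let Assumptions 5.1–5.3 hold, let $\delta\le\min\{\delta_0,1/N\}$, and let $\|x_0\|\le\delta^{-2}$. With probability at least $1-\delta$, SIRE satisfies, for all $n\le N$,*
$$\|z_n\|\le C\big(\vartheta^{n/2}\|x_0\|+\ell^3\Gamma^{3/2}\big),$$
$$R_n\le C\big(\ell^3\,\Gamma\sqrt N+\ell^7\,\Gamma^3+\ell\|x_0\|^2\big).$$

*Proof Sketch.* Between updates, Lemma 5.4 contracts the state. An update at a very large state reveals a new direction of $\phi$, so there are at most $3d$ such updates. This gives stability. In the regret, steps near the origin are controlled by the information gain. Distant steps contribute only a small fraction of their cost. Their total cost is in turn bounded by the regret, because an optimal controller rarely goes far.

For $\delta=1/N$ and polylogarithmic information gain, the regret is $\tilde O(\sqrt N)$. This exponent is optimal already for linear systems (Simchowitz and Foster, 2020). The leading term improves on SOMBRL by a factor $\sqrt{\Gamma_N}$, up to logarithms. The term $\Gamma_N^3$ is at most $\Gamma_N^{3/2}\sqrt N$ whenever the latter is at most $N$.

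### 5.2 Selecting $\delta$

The threshold $\delta_0$ is unknown, but the agent does not need it. Run SIRE afresh in phases $j=1,2,\dots$ of length $2^j$. Each phase starts from the current state $x$ and uses $\delta=\min\{2^{-j},1/\langle x\rangle\}$. If (1) has infinite value, any input may be used.

**Corollary 5.6** (No tuning). *Let $\bar\Gamma_N=\Gamma^0_N+\ln N$. Under Assumptions 5.1–5.3, this agent satisfies, almost surely,*
$$\|z_N\|=O\big(\bar\Gamma_N^{3/2}\ln^3N\big),\qquad R_N=O\big(\bar\Gamma_N\sqrt N\ln^3N+\bar\Gamma_N^3\ln^8N\big).$$

## 6 Conclusion

Planning in a single model with imagined resets both stabilizes an unknown nonlinear system and learns to control it optimally. The agent needs no prior knowledge of how to stabilize the system.

The result has several limitations.

- As in SOMBRL, the planner is an oracle. We report no experiments.
- The constants $C$ and $\ln(1/\delta_0)$ can be exponential, or worse, in the problem parameters.
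- The cost must grow with the state, so our setting does not contain that of bounded rewards.
- Assumption 5.3 excludes slowly recovering systems, such as an integrator with saturated input.
- The bound is vacuous for a stationary kernel $k_0$ on the whole space, whose information gain is typically linear.

## A Related Work

**Nonepisodic RL.** NeoRL and SOMBRL are the closest works, and we take single-model optimism from the latter. Sending uncertain transitions to a favorable state goes back to R-max (Brafman and Tennenholtz, 2002). Qian et al. (2019) use bonuses in average-reward problems, with a planner that enforces a known bound on the bias span. SIRE enforces no such bound. Flynn et al. (2026) treat unbounded states in the episodic Bayesian setting.

**Linear systems.** Abbasi-Yadkori and Szepesvári (2011) prove stability by bounding the number of exceptional steps in terms of the dimension. Lemma B.6 follows this idea. Chen and Hazan (2021) show that learning without a stabilizing controller can cost exponentially much in the dimension. Bartos et al. (2026) develop intrinsic rewards for linear quadratic control.

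**Nonlinear control.** Some restriction like Assumption 5.2 is necessary. With superlinear features, systems that are easy to stabilize when known can be impossible to stabilize when unknown (Guo, 1997; Xie and Guo, 1999). The same holds, under bounded disturbances, for general nonparametric dynamics with a large Lipschitz constant (Xie and Guo, 2000).

Normalization and dead zones are classical in adaptive control (Goodwin and Sin, 1984). Assumption 5.3 is a stochastic form of the cost controllability used in predictive control. The choice of a cheap time step in Lemmas B.2 and B.3 comes from that literature (Grimm et al., 2005). The drift and splitting argument in Lemma B.2 is standard (Meyn and Tweedie, 2009).

## B Proofs

The constant $C$ may change from line to line. The constant $C_\eta$ may also depend on a parameter $\eta\in(0,1)$. We decrease $\delta_0$ finitely many times, so $\ell$ may be assumed larger than any such constant.

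### B.1 Admissible models

Let $\Phi(z)=(\phi(z),k_0(z,\cdot))$ and $\Sigma_t=I+\sum_{i<t}\Phi(z_i)\Phi(z_i)^\top$. Then $\sigma_t(z)=\|\Sigma_t^{-1/2}\Phi(z)\|$.

Put $L_1=(L+2)\max\{1,B\sqrt{d_x}\}$. Call a map $f$ *regular* if
$$\|f(z)\|\le L_1\langle z\rangle,\qquad\|f(x,u)-f(x',u)\|\le L_1\langle x-x'\rangle .$$
By Assumption 5.2, the maps $f^*$, $\mu_t$ and $\sigma_t$ are regular.

**Definition B.1.** Consider problem (1) with regular $\mu$, regular $\sigma\ge0$, any $\lambda\ge0$, and any reset reward $\Lambda\ge0$ in place of $\ell$. It is *admissible* if
$$\|\mu(z)-f^*(z)\|\le\varepsilon_0\langle z\rangle\quad\text{wherever }p(z)<1.$$
The constant $\varepsilon_0\le1$ is fixed in Lemma B.2.

Lemma B.2 shows that $V$ has at most quadratic growth. We can therefore define
$$b=1+\Lambda,\qquad h=V-\int V\,d\nu,\qquad g=(1-\gamma)\int V\,d\nu,\qquad H(v)=\mathbb E\,h(v+w).$$
Since $\int h\,d\nu=0$, the Bellman equation says that the advantage
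$$A(z)=c(z)-\Lambda p(z)+\gamma(1-p(z))H(\mu(z))-g-h(x) \tag{3}$$
satisfies $\inf_uA(x,u)=0$. For Borel problems with costs bounded below, this equation holds and a universally measurable policy with $A\le\delta$ exists (Bertsekas and Shreve, 1978, Chapters 7 and 9).

The true system is admissible, with $\mu=f^*$ and $\lambda=\Lambda=0$. We mark its quantities with a circle, as in $h^\circ$, $g^\circ$ and $A^\circ$. The constants in Lemmas B.2–B.4 do not depend on $\lambda$, $\Lambda$ or $\gamma$.

### B.2 Size of the value function

**Lemma B.2.** *If $\varepsilon_0$ is small enough, every admissible problem satisfies*
$$-\Lambda\le g\le C,\qquad-Cb\le h(x)\le C\big(\langle x\rangle^2+b^2\big).$$

*Proof.* **Step 1: inputs that shrink the true state.** Let $m=\lceil48LG\rceil$. Apply Assumption 5.3 for $m+1$ steps from a state $\bar x_0$. By Markov's inequality, some realization $(\bar x_t,\bar u_t,\bar w_t)$ satisfies both
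$$\sum_{t\le m}\langle\bar z_t\rangle^2\le3LG\big(\|\bar x_0\|^2+m+1\big),\qquad\sum_{t<m}\|\bar w_t\|\le C.$$
Hence $\|\bar x_n\|\le\|\bar x_0\|/4+C$ for some $1\le n\le m$.

Partition the state space into unit cubes, and fix one such realization starting in each cube. A *block* from $x$ applies the inputs $\bar u_0,\dots,\bar u_{n-1}$ of its cube in the model. It ends early if a reset occurs.

**Step 2: they also shrink the imagined state.** If step $i$ of a block does not reset, then $p(z_i)<1$. Admissibility and regularity of $f^*$ give
$$\|\mu(z_i)-\bar x_{i+1}\|\le\varepsilon_0\langle z_i\rangle+L_1\langle x_i-\bar x_i\rangle+C.$$
Also $\langle z_i\rangle\le C\langle x\rangle+\|x_i-\bar x_i\|$. By induction, the left side is at most $C(\varepsilon_0\|x\|+1+\sum_{j<i}\|w_j\|)$.

Fix $\varepsilon_0$ so that $C\varepsilon_0\le1/4$. A block without reset then has final mean $v=\mu(z_{n-1})$ with
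$$\|v\|\le\tfrac12\|x\|+C\Big(1+\sum_{j<n-1}\|w_j\|\Big). \tag{4}$$
So a block has expected cost at most $C\langle x\rangle^2$, and its end state $X$ satisfies
$$\mathbb E\|X\|^r\le\tfrac23\|x\|^r+C_1\qquad(r=1,2).$$
Repeating blocks shows $-\Lambda\le(1-\gamma)V(x)\le C\langle x\rangle^2$. In particular, $h$ is well defined, bounded below and of at most quadratic growth, and $g\ge-\Lambda$.

**Step 3: upper bounds.** There is a continuous function $\alpha>0$ with $\mathcal N(v,\sigma_w^2I)\ge\alpha(v)\nu$. Stop the block process at a reset. Also stop it at the end of a block with probability $\alpha(v)$, by splitting off this $\nu$-component of the last transition. At the stopping time $\tau\ge1$, the state is a fresh draw from $\nu$.

Let $R=12(C_1+1)$. By (4), a block from $\|x\|\le R$ stops with probability at least some constant $\alpha_0>0$. The function $\psi_r(x)=\|x\|^r+(C_1+1)/\alpha_0$ therefore satisfies, for every $x$,
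$$\mathbb E\big[\psi_r(X)\mathbf 1\{\text{not stopped}\}\big]\le\psi_r(x)-\tfrac14\|x\|^r-1 .$$
Summing over blocks gives $\mathbb E\tau\le C\langle x\rangle$ and $\mathbb E\sum_{t<\tau}c(z_t)\le C\langle x\rangle^2$. It also shows that the second moment on the surviving event tends to zero.

We may thus iterate $A\ge0$ up to time $\tau$. Using $\int h\,d\nu=0$, we get
$$h(x)\le\mathbb E\sum_{t<\tau}\gamma^t\big(c(z_t)-g\big)\le C\langle x\rangle^2+C\Lambda\langle x\rangle .$$
Integrating the first inequality against $\nu$ gives $g\le C$.

**Step 4: lower bound.** Let $h_{\min}=\inf h\in(-\infty,0]$. If $c(z)\ge g+1$, then (3) gives
$$h(x)+A(z)\ge1+\min\{-\Lambda,\ h_{\min}\}.$$
Otherwise $c(z)\le C$, so $\|\mu(z)\|\le C$. Splitting off the $\nu$-component gives $H(\mu(z))\ge(1-\alpha_1)h_{\min}$ for a constant $\alpha_1>0$. In this case
$$h(x)+A(z)\ge-C+\min\{-\Lambda,\ (1-\alpha_1)h_{\min}\}.$$
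Taking the infimum over $z$,
$$h_{\min}\ge\min\{1+h_{\min},\ -C-\Lambda,\ -C+(1-\alpha_1)h_{\min}\}.$$
The first entry cannot be the minimum, so $h_{\min}\ge-Cb$. ∎

By Lemma B.2 and (3), we have $c(z)\le h(x)+A(z)+Cb$. For a large enough constant $C_2$, the function $W=h+C_2b^2$ therefore satisfies
$$c(z)+b^2\le W(x)+A(z),\qquad\langle x\rangle^2/L+b^2\le W(x)\le C\big(\langle x\rangle^2+b^2\big). \tag{5}$$
The Gaussian identity $\nabla H(v)=\sigma_w^{-2}\,\mathbb E[h(v+w)w]$ gives
$$|H(v)-H(v')|\le C\big(\langle v\rangle^2+\langle v'\rangle^2+b^2\big)\|v-v'\|. \tag{6}$$

### B.3 Robustness of the value function

Inequality (6) is useful only for errors below the noise level. The next lemma covers errors that are small relative to the state.

**Lemma B.3.** *In every admissible problem, for all $x$, $y$ and $\eta\in(0,1)$,*
$$h(y)\le h(x)+\eta\|x\|^2+C_\eta\big((1+\lambda)^2\langle x-y\rangle^2+b^2\big).$$

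*Proof.* Let $D=\langle x-y\rangle$, and let $n_0$ be an integer depending on $\eta$, chosen at the end.

Run a policy with $A\le\delta$ from $x_0=x$ under $x_{t+1}=\mu(z_t)+w_t$, without resets. Run the same recursion from $y_0=y$ with the same inputs and noise, and put $z'_t=(y_t,u_t)$. Define
$$a_t=\gamma^t\prod_{i<t}(1-p(z_i)),\qquad a'_t=\gamma^t\prod_{i<t}(1-p(z'_i)).$$
Iterating (3) and using Lemma B.2 gives, for every $n$,
$$h(x)\ge\sum_{t<n}\mathbb E[a_tc(z_t)]-C(n+1)b, \tag{7}$$
$$h(y)\le\sum_{t<n}\mathbb E[a'_tc(z'_t)]+C\,\mathbb E[a'_nc(z'_n)]+C(n+1)b^2. \tag{8}$$

We compare the two rollouts for $i\le t\le n_0$. Let $\omega=\sum_{t<n_0}\|w_t\|$. By (5), $\langle z_t\rangle\le C(\langle x_t\rangle+b)$. Regularity of $\mu$ then yields
$$\langle x_t-y_t\rangle\le C_\eta D,\qquad\langle z_t\rangle\le C_\eta\big(\langle z_i\rangle+b+\omega\big),\qquad\mathbb E\langle z_t\rangle\le C_\eta(\|x\|+b).$$
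Regularity of $\sigma$ gives $|p(z_i)-p(z_i')|\le\min\{1,\,C_\eta\lambda D/\langle z_i\rangle\}$. Therefore
$$|a'_t-a_t|\,c(z_t)\le C_\eta\sum_{i<t}\big(\lambda D\langle z_i\rangle+(b+\omega)^2\big).$$
Assumption 5.1 gives $|c(z'_t)-c(z_t)|\le C_\eta D(\langle z_t\rangle+D)$. Together,
$$\Delta:=\max_{t\le n_0}\mathbb E\big|a'_tc(z'_t)-a_tc(z_t)\big|\le C_\eta\big((1+\lambda)D(\|x\|+b)+D^2+b^2\big).$$

By (7) at $n_0$ and Lemma B.2, some $n<n_0$ satisfies
$$\mathbb E[a_nc(z_n)]\le C\|x\|^2/n_0+Cb^2.$$
Subtracting (7) from (8) at this $n$ gives
$$h(y)-h(x)\le C\|x\|^2/n_0+C_\eta(\Delta+b^2).$$
Choose $n_0\ge2C/\eta$ and apply the AM–GM inequality to the product in $\Delta$. ∎

**Lemma B.4** (Robust drift). *In every admissible problem with $\delta\le\delta_0$, for all $z=(x,u)$ and $y$,*
$$W(y)+\tfrac14c(z)\le\vartheta W(x)+A(z)+C\,E,$$
*where $E=(1+\lambda)^2\langle y-\mu(z)\rangle^2+\lambda^2\sigma(z)^2+b^2$.*

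*Proof.* Apply Lemma B.3 with $\mu(z)+w$ in place of $x$, and average over $w$:
$$h(y)\le H(\mu(z))+C\eta\langle z\rangle^2+C_\eta E .$$
Since $0\le1-\gamma(1-p)\le p+\delta$, equation (3) and Lemma B.2 give
$$H(\mu(z))\le h(x)+A(z)-c(z)+C(p(z)+\delta)\langle z\rangle^2+Cb^2.$$
Moreover,
$$p(z)\langle z\rangle^2\le\lambda\sigma(z)\langle z\rangle\le\eta\langle z\rangle^2+E/\eta .$$
For small $\eta$ and $\delta_0$, we obtain $W(y)\le W(x)+A(z)-c(z)/2+CE$. Finally, (5) gives $c(z)/4\ge(1-\vartheta)W(x)-Cb^2$ for a constant $\vartheta<1$. ∎

### B.4 Calibration and optimism

We use the self-normalized bound for kernel ridge regression (Abbasi-Yadkori, 2012; Whitehouse et al., 2023). It holds for arbitrary predictable inputs. With probability at least $1-\delta/8$, the unconstrained ridge estimates satisfy, for all $t$ and $j$,
$$\|\hat\mu_{t,j}-f^*_j\|_{\Sigma_t}\le B+\sigma_w\sqrt{\ln\det\Sigma_t+2\ln(8d_x/\delta)}. \tag{9}$$
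The estimate $\mu_{t,j}$ is the $\Sigma_t$-projection of $\hat\mu_{t,j}$ onto a convex set containing $f_j^*$. It therefore satisfies (9) as well.

On this event, if $t\le N$ and $\|z_i\|\le\delta^{-3}$ for all $i<t$, then $(\mu_t,\sigma_t)$ is calibrated with
$$1\le\beta=C\sqrt\Gamma=C\lambda/\ell .$$
A calibrated model satisfies $\|\mu(z)-f^*(z)\|\le C\langle z\rangle/\ell$ wherever $p(z)<1$, so it is admissible. From now on, learned models use $\lambda=\ell\sqrt\Gamma$ and $\Lambda=\ell$.

**Lemma B.5** (Optimism). *We have $g^\circ\le\rho^*+C\delta$. Every calibrated model satisfies $g\le g^\circ+2\delta$.*

*Proof.* From $A^\circ\ge0$ and $h^\circ\ge-C$, we get
$$g^\circ\le c(z)+H^\circ(f^*(z))-h^\circ(x)+C\delta.$$
Average this over $n$ steps of any controller with finite average cost. The terminal term $\mathbb E h^\circ(x_n)\le C\,\mathbb Ec(z_n)$ is bounded along a subsequence. Letting $n\to\infty$ along it proves the first claim.

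For the second claim, take a policy with $A^\circ\le\delta$ and run it *in the learned model* from $x_0\sim\nu$. Apply Lemma B.4 for the true system to a step without reset. The model error adds at most $C\langle z_t\rangle^2/\ell^2$, which $c(z_t)/4$ absorbs. After a reset, $W^\circ\le C$. In both cases,
$$W^\circ(x_{t+1})\le\vartheta W^\circ(x_t)+C\langle w_t\rangle^2.$$
Unroll this recursion and apply Jensen's inequality to the geometric weights. Together with (5), this gives
$$\sup_t\mathbb E\exp\big(\langle z_t\rangle^2/C\big)\le C. \tag{10}$$

Define
$$\xi(z)=\gamma(1-p)\big(H^\circ(\mu)-H^\circ(f^*)\big)-p\big(\ell+\gamma H^\circ(f^*)\big),$$
with $p$, $\mu$ and $f^*$ evaluated at $z$. Along the rollout,
$$c(z_t)-\ell p(z_t)+\gamma\,\mathbb E[h^\circ(x_{t+1})\mid z_t]\le h^\circ(x_t)+g^\circ+\delta+\xi(z_t).$$
Summing with weights $\gamma^t$ gives $g\le g^\circ+\delta+\sup_t\mathbb E\,\xi(z_t)$.

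If $p(z)=1$, then $\xi(z)\le C-\ell\le0$. If $p(z)<1$, then $\sigma(z)=p(z)\langle z\rangle/\lambda$, and (6) gives
$$\xi(z)\le p(z)\big(C\langle z\rangle^3/\ell-\ell+C\big).$$
So $\xi(z)\le0$ whenever $\langle z\rangle\le\ell^{3/5}$. Everywhere, $\xi(z)\le C\langle z\rangle^2$. By (10),
$$\mathbb E\,\xi(z_t)\le C\exp(-\ell^{6/5}/C)\le\delta .\qquad∎$$

Lemma 5.4 follows from (5) and Lemmas B.4 and B.5.

### B.5 Updates at large states

Call $t$ an *update* if (2) holds. Let $\varsigma_t=\sigma_{t+1}(z_t)$. The rank-one update formula gives
$$\varsigma_t^2=\frac{\sigma_t(z_t)^2}{1+\sigma_t(z_t)^2}\le\min\big\{1,\ \ln(1+\sigma_t(z_t)^2)\big\}. \tag{11}$$

**Lemma B.6.** *On every trajectory, at most $3d$ updates have $\langle z_t\rangle>\lambda^3$. At most $\ell$ updates have $\langle z_t\rangle>\ell\lambda^2$.*

*Proof.* Let $R\ge4\lambda^2$. Suppose that $\zeta_1,\dots,\zeta_J$ are update points, in temporal order, with $\langle\zeta_j\rangle>R$. Put $v_j=\phi(\zeta_j)/\langle\zeta_j\rangle$, so that $\|v_j\|\le L$.

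The model in use at $\zeta_j$ was fitted to data containing $\zeta_1,\dots,\zeta_{j-1}$. Its uncertainty is $\sigma(\zeta_j)=\max\{a^\top\Phi(\zeta_j):a^\top\Sigma a\le1\}$, where $\Sigma$ is its design operator. Let $\theta\in\mathbb R^d$ be the $\phi$-component of a maximizer. The other component contributes at most $1$ in absolute value at any point. By (2),
$$\|\theta\|\le1,\qquad|\theta^\top v_i|\le\frac2R\quad(i<j),\qquad\theta^\top v_j\ge\frac1{\lambda^2}-\frac2R\ge\frac1{2\lambda^2}.$$

Let $P_j=R^{-2}I+\sum_{i<j}v_iv_i^\top$. Then $\theta^\top P_j\theta\le4j/R^2$, and Cauchy–Schwarz gives
$$v_j^\top P_j^{-1}v_j\ge\frac{R^2}{16j\lambda^4}.$$
Multiplying the determinant ratios,
$$\Big(\frac{R^2}{16J\lambda^4}\Big)^J\le\frac{\det P_{J+1}}{\det P_1}\le(1+JL^2R^2)^d.$$

For $R=\lambda^3$ and $J=3d+1$, this says $\lambda^{6d+2}\le C\lambda^{6d}$. For $R=\ell\lambda^2$ and $J=\lceil\ell\rceil$, it implies $(\ell/32)^\ell\le e^{C\ell}$, because $\Gamma\le N+C\ell\le2/\delta$. Both inequalities fail for large $\ell$. ∎

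### B.6 Analysis of stability

Work on the event that (9) holds and that $\|w_t\|^2\le C\ell$ for all $t<N$. It has probability at least $1-\delta/4$.

We argue by induction on $n\le N$. Suppose that $\|z_t\|\le\delta^{-3}$ for all $t<n$. Then every model in use up to time $n$ is calibrated. Let $W_t$ be the value at $x_t$ of the function $W$ in use at time $t$. By (5), for $t<n$,
$$W_{t+1}\le C\big(\langle z_t\rangle^2+\ell^2\big)\le CW_t. \tag{12}$$

If $t$ is not an update, then $\sigma(z_t)\le2+\langle z_t\rangle/\lambda^2$. In Lemma B.4 with $y=x_{t+1}$, we then have
$$E\le C\lambda^2\big(\ell+\beta^2\sigma(z_t)^2\big)\le C\lambda^4+C\langle z_t\rangle^2/\ell^2 .$$
The last term is absorbed by $c(z_t)/4$. Hence
$$W_{t+1}\le\vartheta W_t+C\lambda^6. \tag{13}$$

By (12), inequality (13) also holds at updates with $\langle z_t\rangle\le\lambda^3$. By Lemma B.6, at most $3d$ steps remain, and there we use (12). Consequently,
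$$W_n\le(C/\vartheta)^{3d}\Big(\vartheta^nW_0+\frac{C\lambda^6}{1-\vartheta}\Big).$$
By (5),
$$\langle z_n\rangle\le C\big(\vartheta^{n/2}\|x_0\|+\lambda^3\big)\le S:=C\big(\|x_0\|+\lambda^3\big).$$
Since $\Gamma\le2/\delta$ and $\|x_0\|\le\delta^{-2}$, we have $S\le\delta^{-3}$. This closes the induction and proves the first claim of Theorem 5.5. ∎

We record two consequences. First, $\ln\det\Sigma_N\le2\Gamma$, so (11) gives
$$\sum_{t<N}\varsigma_t^2\le2\Gamma. \tag{14}$$
Second, each update more than halves the uncertainty at some point. It therefore multiplies the determinant of the design operator in use by at least $4$. So there are at most $2\Gamma$ updates, and Lemma B.6 gives
$$\sum_{\text{updates }t}\big(\langle z_t\rangle^2+\ell^2\big)\le C\,\Gamma\ell^2\lambda^4+C\ell S^2\le C\ell S^2. \tag{15}$$

### B.7 Analysis of the regret

Fix $n\le N$. All sums below are over $t<n$. Call a step *near* if $\langle z_t\rangle\le\ell$, and *far* otherwise. Define
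$$X=\sum_t\big(c(z_t)-g^\circ\big),\qquad F=\sum_{t\text{ far}}\langle z_t\rangle^2,\qquad Q=\ell^3\Gamma\sqrt N+\ell S^2.$$
We will show that $X\le CQ$. The constant $\eta$ is fixed in Step 3. Write $h_t$ and $H_t$ for the functions in use at time $t$.

**Step 1: martingale terms.** Let
$$M_t=h_t(x_{t+1})-H_t(f^*(z_t)),\qquad M^\circ_t=H^\circ(f^*(z_t))-h^\circ(x_{t+1}).$$
When the model in use is admissible, both are conditionally centered. Both are bounded in absolute value by $C(\langle z_t\rangle^2+\ell^2+\|w_t\|^2)$. Their conditional moment generating functions are therefore at most $e^{\theta^2v_t^2}$ for $0\le\theta\le1/v_t$, where $v_t=C(\langle z_t\rangle^2+\ell^2)$.

Let $I$ be a predictable set of such times on which $v_t\le1/\theta$. By Ville's inequality, with probability at least $1-\delta/8$ and for all $n$,
$$\sum_{t\in I}M_t\le\theta\sum_{t\in I}v_t^2+\frac{\ln(8/\delta)}\theta .$$
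The same holds for $M^\circ_t$.

Apply this to the near steps with $\theta=1/(C\ell^2\sqrt N)$. Apply it to the far steps having $\langle z_t\rangle\le S$ with $\theta=\eta/(CS^2)$. Intersect the four resulting events with the event of Appendix B.6. With probability at least $1-\delta$,
$$\max\Big\{\sum_tM_t,\ \sum_tM_t^\circ\Big\}\le\eta F+C_\eta Q. \tag{16}$$

**Step 2: bounding $X$ by a small multiple of $F$.** By (3) and Lemma B.5,
$$c(z_t)-g^\circ\le3\delta+h_t(x_t)-h_t(x_{t+1})+M_t+e_t .$$
Here, with $p$, $\mu$, $\sigma$ and $f^*$ evaluated at $z_t$,
$$e_t=\ell p+H_t(f^*)-\gamma(1-p)H_t(\mu)\le H_t(f^*)-H_t(\mu)+C(p+\delta)\big(\langle z_t\rangle^2+\ell^2\big).$$

*Updates.* The differences $h_t(x_t)-h_t(x_{t+1})$ telescope between updates. At an update, both $e_t$ and the jump $h_{t+1}(x_{t+1})-h_t(x_{t+1})$ are at most $C(\langle z_t\rangle^2+\ell^2)$. By (15), these terms and the two endpoint terms total at most $C\ell S^2$.

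*Near steps without an update.* Here $\langle z_t\rangle/\lambda^2-1<0$, so $\sigma\le2\varsigma_t$. By (6),
$$e_t\le C\ell^2(\lambda\varsigma_t+\delta).$$
By (14) and Cauchy–Schwarz, these terms total at most $C\ell^3\Gamma\sqrt N$.

*Far steps without an update.* If $\beta\sigma\le\eta/C$, then (6) gives $H_t(f^*)-H_t(\mu)\le\eta\langle z_t\rangle^2$. Otherwise $1+\beta\sigma\le C_\eta\beta\sigma$. We then apply Lemma B.3, with $\eta/C$ in place of $\eta$, to the points $\mu+w$ and $f^*+w$. In both cases,
$$H_t(f^*)-H_t(\mu)\le\eta\langle z_t\rangle^2+C_\eta\lambda^2\beta^2\sigma^2 .$$
The remaining part of $e_t$ obeys the same bound, because $p\langle z_t\rangle^2\le\lambda\sigma\langle z_t\rangle$ and $\delta$ is small. Now use $\sigma^2\le4\varsigma_t^2+\langle z_t\rangle^2/\lambda^4$ and $\beta=C\lambda/\ell$. For large $\ell$,
$$e_t\le3\eta\langle z_t\rangle^2+C_\eta\lambda^4\varsigma_t^2 .$$
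By (14), these terms total at most $3\eta F+C_\eta S^2$.

Adding the three cases and (16),
$$X\le4\eta F+C_\eta Q. \tag{17}$$

**Step 3: bounding $F$ by $X$.** Apply Lemma B.4 for the true system along the agent's trajectory:
$$W^\circ(x_{t+1})+\tfrac14c(z_t)\le\vartheta W^\circ(x_t)+A^\circ(z_t)+C_3\ell. \tag{18}$$
Let $Y_t=\big(W^\circ(x_t)-C_3\ell/(1-\vartheta)\big)_+$. Since $A^\circ\ge0$, we have $Y_{t+1}\le\vartheta Y_t+A^\circ(z_t)$. Hence
$$\sum_tY_t\le C\Big(S^2+\sum_tA^\circ(z_t)\Big).$$

At a far step, $c(z_t)\ge\ell^2/L$ dominates the terms of order $\ell$ in (18). So $c(z_t)\le8(Y_t+A^\circ(z_t))$ there. Therefore
$$F\le C_4\Big(S^2+\sum_tA^\circ(z_t)\Big),$$
where $C_4$ does not depend on $\eta$.

By (3), (16) and (17),
$$\sum_tA^\circ(z_t)\le X+\sum_tM^\circ_t+h^\circ(x_n)-h^\circ(x_0)+C\delta n\le5\eta F+C_\eta Q .$$
Fix $\eta=1/(10C_4)$. Then $F\le CQ$, and (17) gives $X\le CQ$.

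By Lemma B.5, $R_n\le X+C\delta N\le CQ$. Since $S^2\le C(\|x_0\|^2+\ell^6\Gamma^3)$, Theorem 5.5 follows. ∎

### B.8 Analysis of the anytime algorithm

*Proof of Corollary 5.6.* Let $r_j$ be the norm of the state at the start of phase $j$. For all large $j$, Theorem 5.5 applies conditionally on the past, with failure probability at most $2^{-j}$. By Borel–Cantelli, almost surely only finitely many phases fail.

In phase $j$, we have $\ell\le j+\ln(1+r_j)$ and $\Gamma\le\Gamma^0_{2^j}+C\ell\le2^j+C\ell$. For large $j$, the stability bound gives
$$r_{j+1}\le\tfrac14r_j+C\,2^{3j/2}\big(j+\ln(1+r_j)\big)^{9/2}\le\tfrac12r_j+4^j .$$
Hence $r_j\le4^j$ eventually. From then on, $\ell=O(j)$ and $\Gamma=O(\bar\Gamma_{2^j})$. The stability bound then improves to $r_{j+1}=O(j^3\bar\Gamma_{2^j}^{3/2})$.

Both claims follow by applying Theorem 5.5 in each phase and summing the regret over the $O(\ln N)$ phases. The finitely many earlier phases have finite total cost. ∎

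### B.9 Analysis of the additive bonus

*Proof of Proposition 3.1.* Suppose that all inputs so far were zero. Then the feature $D$ vanishes on the data, so its coefficient has posterior mean zero. Predicted states therefore do not depend on the inputs, and the planner minimizes $u^2-\lambda_t\sigma_t(x,u)$ at the current state.

We have $\sigma_t(x,u)\le\sigma_t(x,0)+|D(x,u)|$. If $x>0$ and $x\ge\lambda_t$, then $u^2>\lambda_t|D(x,u)|$ for every $u\ne0$. So the planner again chooses $u=0$.

By Markov's inequality, $\sum_{i\ge0}2^{-i-1}|w_i|\le x_0/2$ with probability at least $1-2\sigma_w/x_0$. On this event, induction gives, for all $t$,
$$x_t=2^t\Big(x_0+\sum_{i<t}2^{-i-1}w_i\Big)\ge2^{t-1}x_0\ge\lambda_t .\qquad∎$$
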